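# Group, Shuffle and Link: How Many Factors Make All Minors Nonzero

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gorbunov et al. proved that $k=\lceil\log_b n\rceil$ block-diagonal factors with $b\times b$ blocks are necessary and sufficient to form an $n\times n$ matrix with no zero entry. We extend this theorem from entries to minors. Fix $0<\varepsilon\le 1/4$. If $b$ and $n/b^2$ are large enough in terms of $\varepsilon$, then $k+1$ factors give an orthogonal matrix containing a submatrix of order at least $(1-\varepsilon)n$ with no zero minor of any order. This count is exactly optimal whenever $(1-\varepsilon)n>b^{k-1}$. For arbitrary $b$, $k+O_\varepsilon(1)$ factors suffice. For the whole matrix, making all minors of order at most $s$ nonzero takes $\log_b(ns)+O(1)$ factors. The perfect shuffle, although optimal for entries, is not always optimal for minors: for $b=2$ and $n=3\cdot2^a$ it takes $\log_2(ns^2)+O(1)$ factors.

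## 1. Introduction

Products of block-diagonal matrices and permutations, known as $\mathcal{GS}$-matrices [Gorbunov et al., 2024], give an inexpensive parametrization of dense orthogonal matrices. Density lets each input affect each output, but a large set of inputs may still affect a large set of outputs through a map of rank one. We study how many factors are needed to remove such bottlenecks.

Throughout, $b,r\ge2$, $n=br$, and
$$k=1+\lceil\log_b r\rceil=\lceil\log_b n\rceil .$$
We obtain the following results:

- For large $b$ and $r/b$, one factor beyond the density threshold $k$ makes all minors nonzero outside a small fraction of the rows and columns. This is optimal unless $n$ lies just above a power of $b$ (Theorem 1).
- For every $b$, the number of extra factors needed when an $\varepsilon$-fraction is omitted is $\Theta(\log_b(1/\varepsilon))$, up to an additive constant, for $1/n\le\varepsilon\le1/4$ (Theorem 2).
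- With nothing omitted, we find the threshold for minors of every order up to an additive constant. It is exact when $n$ and the order are powers of $b$ (Theorem 3).
- The perfect shuffle can need asymptotically $3/2$ times the optimal number of factors for all minors, and this is its worst case (Theorem 4).

## 2. Dense Structured Matrices

A square matrix is *superregular* if all its minors are nonzero. The graph of a linear circuit for such a matrix must be a *superconcentrator*: any $s$ inputs are joined to any $s$ outputs by disjoint paths [Valiant, 1976]. The closest earlier constructions are these.

- **Perfect-shuffle $\mathcal{GS}$-matrices.** The density theorem of Gorbunov et al. [2024] states that $k$ factors separated by perfect shuffles can form a dense matrix, and that no permutations do so with fewer. This improves on the $1+\lceil\log_2r\rceil$ factors of BOFT [Liu et al., 2024].
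  *Limitation:* only minors of order one are controlled.
- **Pairs of butterflies.** For $n=b^k$, the network of Beneš [1965] is a superconcentrator with $2k-1$ stages. Chang and Melhem [1997] treat arbitrary $n$ for $b=2$. Bradley [2014] proves superconcentration for any two concatenated binary butterflies with permuted layers.
  *Limitation:* the depth is about twice the density threshold. We know of no earlier construction in this model of depth close to $k$, even when a small fraction of the terminals may be omitted.
- **General superconcentrators** of linear size or bounded depth [Pippenger, 1977; Dolev et al., 1983].
  *Limitation:* these results minimize the number of edges without fixing both the width and the degree, as the $\mathcal{GS}$ format does.

Aliev and Rakhuba [2026] study the geometry of $\mathcal{GS}$ classes and the sufficiency of orthogonal blocks for three factors. Chojecki [2026] gives counterexamples to conjectures on routing prescribed permutations, which we discuss in Section 5.

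## 3. Minors of $\mathcal{GS}$-matrices

**Definition 1** (Gorbunov et al., 2024; equal square blocks). For permutation matrices $P_1,\dots,P_{m+1}$, the class $\mathcal{GS}(P_{m+1},\dots,P_1)$ consists of the products
$$A=P_{m+1}B_mP_m\cdots B_1P_1,$$
where each *factor* $B_i$ is block-diagonal with $r$ real blocks of size $b\times b$. In a *shuffle class*, $P_2,\dots,P_m$ all equal the perfect shuffle $P_{(r,br)}$, which moves coordinate $x\in\{0,\dots,n-1\}$ to position $b(x\bmod r)+\lfloor x/r\rfloor$.

**Definition 2.** A matrix is *$s$-dense* if all its minors of order at most $s$ are nonzero. For given $b$ and $r$:

- $M(s)$ is the least $m$ for which some class contains an $s$-dense matrix;
- $M_{\rm sh}(s)$ is the same minimum over shuffle classes;
- $M_\varepsilon$ is the least $m$ for which some class contains a matrix with a superregular submatrix of order at least $(1-\varepsilon)n$.

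**Remark.** The density theorem is the identity $M(1)=M_{\rm sh}(1)=k$. Our lower bounds hold for arbitrary blocks. Our upper bounds are attained by almost every choice of blocks in $SO(b)$, by Theorem 5.

**Question.** How many factors beyond $k$ does it cost to pass from entries to all minors?

**Answer.** For large $b$ and $r/b$, one is enough if a small fraction of the rows and columns may be omitted. If nothing is omitted, about $k$ more are needed.

### 3.1 Omitting a few rows and columns

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for $0<\varepsilon\le1/4$.*

*(a) If $b\ge C\varepsilon^{-2}\ln(1/\varepsilon)$ and $r\ge C\max\{b/\varepsilon,\ \varepsilon^{-9}\}$, then $M_\varepsilon\le k+1$.*

*(b) For any $b$, $r$ and permutations, a superregular submatrix of order $\nu>b$ requires $m\ge1+\lceil\log_b\nu\rceil$.*

*Hence, under the hypotheses of (a),*
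$$M_\varepsilon=k+1=2+\lceil\log_br\rceil$$
*whenever $(1-\varepsilon)n>b^{k-1}$, and in particular when $r$ is a power of $b$.*

For $n=b^k$ in this range, the largest attainable order of a superregular submatrix therefore jumps from at most $n/b$ with $k$ factors to at least $(1-\varepsilon)n$ with $k+1$. The next result has no restriction on the block size.

**Theorem 2.** *There is an absolute constant $C'$ such that, for all $b,r\ge2$ and $1/n\le\varepsilon\le1/4$,*
$$k-1+\left\lfloor\log_b\frac1{4\varepsilon}\right\rfloor\ \le\ M_\varepsilon\ \le\ k+C'\left(1+\log_b\frac1\varepsilon\right).$$

### 3.2 The whole matrix

**Theorem 3.** *For all $b,r\ge2$ and $1\le s\le n/2$,*
$$k+\lfloor\log_bs\rfloor-1\le M(s)\le k+\lceil\log_bs\rceil+5,\qquad 2k-3\le M(n)\le2k+2 .$$
*If $n=b^k$, then $M(b^j)=M_{\rm sh}(b^j)=k+j$ for $0\le j<k$, and $M(n)=M_{\rm sh}(n)=2k-1$.*

The upper bound $M(n)\le 2k-1$ for $n=b^k$ already follows from the Beneš network and is included for completeness.

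### 3.3 The choice of permutations

**Theorem 4.** *(a) For all $b,r\ge 2$ and $1\le s\le n/2$, we have $M_{\rm sh}(s)\le\lceil\log_b(4ns^2)\rceil$. Also, $M_{\rm sh}(n)\le\lceil3\log_bn\rceil$.*

*(b) If $b^a\mid n$, $1\le j\le a$ and $n\nmid b^{a+j}$, then $M_{\rm sh}(b^j)\ge a+2j+1$.*

For example, $b=2$ and $n=3\cdot2^a$ give
$$3a+1\le M_{\rm sh}(n)\le3a+5,\qquad M(n)\le2a+6 .$$
At $n=768$ the perfect shuffle needs at least 25 factors, while other permutations need at most 22.

Theorems 1–4 are proved in Appendices A–D.

**Remark.** The permutations in Theorem 1 are chosen at random, and our constant $C$ is large. We do not determine the coefficient of $\log_b(1/\varepsilon)$ in Theorem 2. The results concern nonvanishing of minors and give no bound on their magnitude.

## 4. Orthogonal $\mathcal{GS}$-matrices

The *network* of a class has levels $0,\dots,m$, each with $n$ vertices. Edges from level $i-1$ to level $i$ mark the entries of $B_iP_i$ that may be nonzero, with $P_{m+1}$ absorbed into the last step. Consecutive levels are thus joined by $r$ disjoint copies of $K_{b,b}$. Conversely, every layered graph of this form is the network of a class, up to relabelling.

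For a set $S$ of inputs (level $0$) and a set $T$ of outputs (level $m$), let $\kappa(S,T)$ be the maximum number of vertex-disjoint directed paths from $S$ to $T$. The sets are *linked* if $\kappa(S,T)=|S|=|T|$. The relation between minors and disjoint paths is classical [Lindström, 1973; Valiant, 1976]. We check that it survives the orthogonality constraint.

**Theorem 5.** *Fix a class and sets $S,T$ of equal size. The following are equivalent:*

1. *$\det A_{T,S}\ne0$ for some $A$ in the class;*
2. *$S$ and $T$ are linked;*
3. *$\det A_{T,S}\neq0$ for Haar-almost every choice of blocks in $SO(b)$.*

*If these hold, the complements of $S$ and $T$ are linked as well.*

*Proof.* Assume 1. The Cauchy–Binet formula gives sets $S=S_0,S_1,\dots,S_m=T$ such that the $i$-th step has a nonzero minor on $(S_i,S_{i-1})$. A nonzero term of that determinant matches $S_{i-1}$ to $S_i$ along edges. This proves 2.

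Assume 2. Within each block, extend the matching used by the paths to a permutation matrix, and change one sign if needed to get determinant $1$. The product is a signed permutation taking $S$ onto $T$. It also takes complement onto complement, which proves the last assertion. The minor is now a real-analytic function on the connected manifold $SO(b)^{rm}$ that is not identically zero, so its zero set is null. This proves 3, which implies 1. ∎

**Remark.** There are finitely many minors, so almost every choice of blocks works for all linked pairs at once. The Cayley transform is a diffeomorphism onto an open subset of $SO(b)$, so the same holds for almost every choice of Cayley parameters.

By Menger's theorem, $\kappa(S,T)$ is the least size of a vertex set meeting all $S$–$T$ paths. Suppose these paths carry nonnegative weights of total $W$, and that the *load* of each vertex, meaning the total weight of paths through it, is at most $L$. Then
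$$\kappa(S,T)\ge W/L. \tag{1}$$

## 5. Applications

- **Uncertainty principle.** Let $Q$ be an orthogonal matrix from Theorem 1(a), and let $x\ne0$ be supported on the retained columns. Then $|\operatorname{supp}x|+|\operatorname{supp}Qx|>(1-\varepsilon)n$. Indeed, $Qx$ cannot vanish on $|\operatorname{supp}x|$ retained rows.
- **Superconcentrators.** For fixed $\varepsilon$, Theorem 2 gives superconcentrators of width $n$ with $\nu\ge(1-\varepsilon)n$ inputs and outputs, in- and out-degree at most $b$, and depth $\log_b\nu+O_\varepsilon(1)$. Out-degree $b$ alone forces depth at least $\log_b\nu$, at any width.
- **Shuffle-exchange networks.** The binary network on $3\cdot2^a$ lines connects every input to every output after $a+2$ stages. By Theorem 4 it cannot route all permutations in fewer than $3a+1$. Chojecki [2026] showed that twice the connectivity depth can be insufficient for routing, using bottleneck graphs of growing degree. Here the same failure occurs for the perfect shuffle at degree two. This does not address the shuffle-exchange conjecture for $n=2^k$.

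## Appendix A. Shuffle networks

For a multiple $R$ of $b$, let $\mathrm{Sh}(R,m)$ be the network of a shuffle class of size $R$ with $m$ factors. The shuffle sends coordinate $x$ to block $x\bmod(R/b)$. After relabelling inputs and outputs, each level is therefore $\mathbb Z_R$, with edges
$$x\to bx+d,\qquad 0\le d<b .$$
Paths of length $i$ from $x$ to $y$ correspond to integers $D\in[0,b^i)$ with $b^ix+D\equiv y\pmod R$. Their number satisfies
$$\lfloor b^i/R\rfloor\le N_i(x,y)\le\lceil b^i/R\rceil. \tag{2}$$

**Lemma 1.** *Let $0\le j<t$. In $\mathrm{Sh}(b^t,t+j)$, any input and output sets of the same size $s\le b^j$ are linked. If $j=t-1$, this holds for every $s$.*

*Proof.* By (2) there are $s^2b^j$ paths from $S$ to $T$. A vertex at level $i\le j$ lies on at most $b^i\cdot sb^{j-i}=sb^j$ of them. The same bound holds symmetrically for $i\ge t$. A vertex at level $j<i<t$ lies on at most $s^2$ of them, and no such level exists when $j=t-1$. Apply (1) with unit weights. ∎

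## Appendix B. Proof of Theorem 1

A shuffle network at the density threshold links almost all of a random input set to a random output set. We run many randomly labelled copies in parallel, so that the average loss is small for *every* pair of sets. The omitted rows and columns then absorb this loss.

The three-stage layout is due to Clos [1953], and random wiring with a union bound is standard for superconcentrators [Pippenger, 1977]. Szymanski [1997] uses redundant connections through blocking networks to make the blocking probability small.

### B.1 Random sets at the density threshold

**Lemma 2.** *Let $R>4$ be a multiple of $b$, and let $\ell=\lceil\log_bR\rceil$. In $\mathrm{Sh}(R,\ell)$, let $S$ and $T$ be independent uniformly random sets of $u\ge1$ inputs and $u$ outputs. Put $\sigma=u/R$ and $\Delta=u-\kappa(S,T)$.*

*(a) When the $2u$ points are drawn one at a time, each can be accepted or rejected so that its conditional probability of rejection is at most $32\sqrt\sigma$, and $\Delta$ is at most the number of rejections.*

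*(b) $\mathbb E\Delta\le C_1R^{-1/9}u$ for an absolute constant $C_1$.*

*Proof of (a).* We may assume $\sigma\le1/2$, since otherwise we can reject everything.

For $0\le i<\ell$, an *input $i$-window* is the set of inputs having a path to a given vertex of level $i$. An *output $i$-window* is the set of outputs reachable from a given vertex of level $\ell-i$. On either side, windows have three properties.

- An $i$-window has exactly $b^i$ elements, by (2) and $b^i<R$.
- For $i\le i'<\ell$, each $i$-window lies in an $i'$-window, and each $i'$-window is a union of $b^{i'-i}$ $i$-windows.
- Any family of $i$-windows has a subfamily with the same union that covers no point more than twice.

For the third property, note that output windows are arcs of $\mathbb Z_R$, and input $i$-windows are preimages of arcs under $x\mapsto b^ix$. Among three arcs with a common point, one lies in the union of the other two. A minimal subcover of the arcs therefore works.

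Let $\theta=\sqrt\sigma/2$, and let $j\ge0$ be the largest integer with $\theta b^j\le1$. Since $b^j\le2\sqrt R<R$, we have $j<\ell$. For $i\in\{j,j+1\}$ with $i<\ell$, give every $i$-window the capacity
$$c_i=\lfloor\max\{1,\theta b^i\}\rfloor\ge\theta b^i/2 .$$
Reject a new point exactly when it lies in such a window that is already filled to capacity by accepted points.

By the third property, the full $i$-windows on one side are covered by at most $2u/c_i$ of them. Their union has at most $2ub^i/c_i\le4u/\theta$ elements. There are at most two scales, and the new point is uniform among at least $R/2$ points. It is therefore rejected with probability at most $16u/(\theta R)=32\sqrt\sigma$.

By the second property, for every $i<\ell$ each $i$-window contains at most $\max\{1,\theta b^i\}$ accepted points. Give each pair of an accepted input and an accepted output the weight $1/u$, split equally among its paths. There are at least $\lfloor\lambda\rfloor$ such paths, where $\lambda=b^\ell/R\ge1$. If $z$ inputs and $z'$ outputs were rejected, the total weight is
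$$(u-z)(u-z')/u\ge u-z-z'.$$

Inputs and outputs have load at most $1$. Consider a vertex at level $0<i<\ell$ that is connected to $F$ accepted inputs and $G$ accepted outputs. By (2), each connection is by a unique path, so its load is at most $FG/(u\lfloor\lambda\rfloor)$. If $F\le1$ or $G\le1$, this is at most $1$. Otherwise
$$FG\le\theta^2b^\ell=u\lambda/4\le u\lfloor\lambda\rfloor ,$$
and again the load is at most $1$. Now (1) gives $\Delta\le z+z'$.

*Proof of (b).* By enlarging $C_1$, we may assume that $R$ exceeds any given absolute constant. If $\sigma<R^{-1/4}$, part (a) gives $\mathbb E\Delta\le64R^{-1/8}u$.

Let $\sigma\ge R^{-1/4}$ and $\delta=R^{-1/9}$. For a vertex $w$ at level $i$, put
$$\varphi(w)=b^{-i}\sum_{x\in S}N_i(x,w),\qquad\psi(w)=b^{-(\ell-i)}\sum_{y\in T}N_{\ell-i}(w,y).$$
Both lie in $[0,1]$ and have mean $\sigma$. If $b^i\ge\sqrt R$, then by (2) each term $b^{-i}N_i(x,w)$ is at most $2/\sqrt R$. The multiplicative Chernoff bound also holds for sampling without replacement [Hoeffding, 1963, Theorem 4], and gives
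$$\Pr\big(|\varphi(w)-\sigma|>\delta\sigma\big)\le2\exp(-\delta^2\sigma\sqrt R/6)\le2\exp(-R^{1/36}/6).$$
The same holds for $\psi(w)$ when $b^{\ell-i}\ge\sqrt R$. There are at most $2R(\ell+1)$ such events, so for large $R$ none occurs with probability at least $1-\delta$.

In that case, give every $S$–$T$ path the weight $1/(\sigma b^\ell)$. The total weight is $\sum_{x\in S}\psi(x)/\sigma\ge(1-\delta)u$. The load of $w$ is $\varphi(w)\psi(w)/\sigma\le1+\delta$, because at least one of $b^i$ and $b^{\ell-i}$ is at least $\sqrt R$. By (1), $\Delta\le2\delta u$. Hence $\mathbb E\Delta\le3\delta u$. ∎

### B.2 Parallel copies serve all sets

**Lemma 3.** *There is an absolute constant $C_2$ with the following property. Let $0<\eta\le1/16$, let $q\ge C_2\eta^{-2}\ln(1/\eta)$ be an integer, and let $R\ge C_2\eta^{-9}$ be a multiple of $b$. Choose independent uniform permutations $\pi_c,\pi'_c$ of $\mathbb Z_R$ for $1\le c\le q$. With probability at least $1-1/R$, all sets $U,V\subseteq\mathbb Z_R$ of equal size $u$ satisfy*
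$$\sum_{c=1}^q\kappa(\pi_cU,\pi'_cV)\ge(1-\eta)qu, \tag{3}$$
*where $\kappa$ refers to $\mathrm{Sh}(R,\lceil\log_bR\rceil)$.*

*Proof.* Fix $U,V$ of size $u\ge1$. Put $\sigma=u/R$ and
$$\Lambda=\sum_c\big(u-\kappa(\pi_cU,\pi'_cV)\big).$$
We claim that
$$\Pr(\Lambda>\eta qu)\le(\sigma/e)^{3u}. \tag{4}$$
Let $\sigma_0=(\eta/(64e))^4$.

Suppose $\sigma\le\sigma_0$. By Lemma 2(a), the event in (4) requires at least $z=\lceil\eta qu\rceil$ rejections among $2qu$ draws. Its probability is at most
$$\binom{2qu}{z}(32\sqrt\sigma)^z\le(64e\sqrt\sigma/\eta)^z\le\sigma^{z/4}\le\sigma^{6u}\le(\sigma/e)^{3u},$$
where we used $\eta q\ge24$ and $\sigma\le1/e$.

Suppose $\sigma>\sigma_0$. Lemma 2(b) and the bound on $R$ give $\mathbb E\Lambda\le\eta qu/2$. Expose the $2qu$ draws in turn. Two outcomes of one draw can be coupled, by transposing their values, so that the resulting sets differ in at most one element. Replacing one element changes $\kappa$ by at most $1$. The Doob martingale of $\Lambda$ thus has increments of absolute value at most $1$, and Azuma's inequality gives
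$$\Pr(\Lambda>\eta qu)\le\exp(-\eta^2qu/16).$$
For large $C_2$ we have $\eta^2q\ge48\ln(e/\sigma_0)$, which proves (4).

There are at most $(e/\sigma)^{2u}$ pairs $U,V$ of size $u$. The total failure probability is at most
$$\sum_{u=1}^R\Big(\frac{u}{eR}\Big)^u\le\frac1R\sum_{u\ge1}ue^{-u}<\frac1R .\qquad∎$$

### B.3 The construction

Theorem 1(a) is the case $t=1$ of the following statement.

**Proposition 1.** *There is an absolute constant $C\ge 4$ such that the following holds. Let $0<\varepsilon\le1/4$, let $t\ge1$ be an integer, and put $q=b^t$. If $q\ge C\varepsilon^{-2}\ln(1/\varepsilon)$ and $n/q\ge C\max\{b/\varepsilon,\varepsilon^{-9}\}$, then $M_\varepsilon\le k+3t-2$.*

*Proof.* Put
$$\eta=\varepsilon/4,\qquad R=b\lfloor n/(bq)\rfloor,\qquad \ell=\lceil\log_bR\rceil .$$
For large $C$ we have $qR\ge(1-\varepsilon/2)n$ and $1\le\ell\le k-t$, and Lemma 3 applies. Fix permutations satisfying (3).

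A *cell* is a copy of $\mathrm{Sh}(q,2t-1)$. It is a superconcentrator by Lemma 1, and for $t=1$ it is a single block. Build the network from three parts:

1. $R$ left cells, indexed by $g\in\mathbb Z_R$;
2. $q$ middle copies of $\mathrm{Sh}(R,\ell)$, indexed by $c$;
3. $R$ right cells, indexed by $g\in\mathbb Z_R$.

Identify output $c$ of left cell $g$ with input $\pi_c(g)$ of middle copy $c$. Identify output $\pi'_c(g)$ of that copy with input $c$ of right cell $g$. The other $n-qR$ coordinates, whose number is a multiple of $b$, pass through blocks of their own. The number of factors is $2(2t-1)+\ell\le k+3t-2$.

Retain $a=\lfloor(1-\eta)q\rfloor\ge(1-\varepsilon/2)q$ inputs of every left cell and $a$ outputs of every right cell. This retains $aR\ge(1-\varepsilon)n$ on each side. By Theorem 5, it suffices to link any retained sets $S,T$ of equal size. Let $Z$ be a vertex set meeting all $S$–$T$ paths. We show that $|Z|\ge|S|$.

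Let $S_g,Z_g$ be the parts of $S,Z$ in left cell $g$, including its inputs and outputs. Define $T_g,Z'_g$ likewise for right cells, and let $Z_*$ be the rest of $Z$. Put
$$U=\{g:|Z_g|<|S_g|\},\qquad V=\{g:|Z'_g|<|T_g|\}.$$
By symmetry assume $u=|U|\le|V|$, and choose $V'\subseteq V$ of size $u$.

Call an output of left cell $g$ *blocked* if every path to it from $S_g$ meets $Z$. If $Y$ is the set of blocked outputs, then $\min\{|Y|,|S_g|\}\le|Z_g|$, since the cell is a superconcentrator. For $g\in U$ this forces $|Y|\le|Z_g|$. In the same way, right cell $g\in V'$ has at most $|Z'_g|$ blocked inputs.

By (3), at least $au$ disjoint middle paths lead from the cells in $U$ to the cells in $V'$. Each starts at a blocked vertex, ends at a blocked vertex, or meets $Z_*$. Otherwise it would extend to an $S$–$T$ path avoiding $Z$. Therefore
$$au\le|Z_*|+\sum_{g\in U}|Z_g|+\sum_{g\in V'}|Z'_g| .$$
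Finally, $|S_g|\le a$ for $g\in U$ and $|S_g|\le|Z_g|$ for $g\notin U$. Hence
$$|S|\le au+\sum_{g\notin U}|Z_g|\le|Z| .\qquad∎$$

### B.4 Proof of Theorem 1(b)

For $m=1$, a dense submatrix lies within one block and has order at most $b$. So $m\ge2$.

Let $a_g$ be the number of retained inputs entering block $g$ of the first factor. Let $a'_h$ be the number of retained outputs leaving block $h$ of the last factor. Transposing if necessary, assume that the largest of all these numbers is $a_g$.

For each $h$, Theorem 5 gives $\min\{a_g,a'_h\}=a'_h$ disjoint paths through blocks $g$ and $h$. Restrict these paths to levels $1,\dots,m-1$. The restrictions are distinct, both for a fixed $h$ and for different $h$. Exactly $b^{m-1}$ paths on those levels start at an output of block $g$. Hence $\nu=\sum_ha'_h\le b^{m-1}$. ∎

## Appendix C. Proofs of Theorems 2 and 3

### C.1 Lower bounds

The next argument adapts the familiar bottleneck proof that shuffle-exchange routing needs $2k-1$ stages.

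**Proposition 2.** *Suppose a matrix with $m$ factors has an $s$-dense square submatrix of order $\nu=n-p$, where $1\le s\le\nu$. If an integer $j\ge0$ satisfies $b^j\le s$ and $pb^j<n$, then*
$$b^j+b^{m-j}>\nu .$$

*Proof.* Density gives $b^m\ge\nu$, so $j\le m$. The omitted inputs reach at most $pb^j<n$ vertices of level $j$. Choose a vertex $w$ of that level that they do not reach. The set $S$ of inputs that reach $w$ consists of retained inputs, and $|S|\le b^j\le s$.

Every family of disjoint paths from all of $S$ to level $m$ uses $w$. Indeed, if all $b$ inputs of a block lie on the paths, so do all $b$ outputs. By induction on the level, the paths cover every ancestor of $w$ and then $w$ itself.

The vertex $w$ reaches at most $b^{m-j}$ outputs. If $b^j+b^{m-j}\le\nu$, we can choose $|S|$ retained outputs that it does not reach. These are not linked to $S$, contrary to Theorem 5. ∎

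Note that $n/2>b^{k-2}$, so $b^{m-j}>n/2$ implies $m\ge k+j-1$. We apply the proposition three times.

- For Theorem 2, take $s=\nu\ge3n/4$, $p\le\varepsilon n$ and $j=\lfloor\log_b(1/(4\varepsilon))\rfloor$. Then $b^j\le n/4$ and $pb^j\le n/4$, so $b^{m-j}>n/2$.
- For Theorem 3, take $p=0$ and $j=\lfloor\log_bs\rfloor$, where $s\le n/2$. Again $b^{m-j}>n/2$. The choice $s=b^{k-2}$ gives $M(n)\ge2k-3$.
- If $n=b^k$ and $s=b^j$ with $j<k$, then $b^{m-j}>b^k-b^j\ge b^{k-1}$, so $m\ge k+j$. With Lemma 1, this proves the exact values in Theorem 3.

### C.2 Upper bounds in Theorem 3

View the coordinates as lines $0,\dots,n-1$. A *round* is a family of disjoint *switches*. A switch is a set of at most $b$ lines whose contents may be permuted freely. One factor implements a round if the lines can be partitioned into $r$ sets of size $b$ with each switch inside one set.

Let $D_i$ be the round whose switches are the maximal sets of lines differing only in base-$b$ digit $i$, for $0\le i<k$.

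**Routing.** We use a variant of butterfly packing [Leighton, 1992]. For $S=\{x_0>x_1>\dots>x_{s-1}\}$, put
$$f_i(h)=b^i\lfloor x_h/b^i\rfloor+(h\bmod b^i).$$
The points of $S$ in one aligned interval of length $b^i$ have consecutive indices, so $f_i$ is injective. If the last interval is cut short by $n$, the indices of its points start at $0$, so $f_i(h)<n$. Moreover, $f_0(h)=x_h$, and $f_i(h)$ and $f_{i+1}(h)$ differ only in digit $i$.

Thus $D_0,\dots,D_{j-1}$ move each $x_h$ to a line congruent to $h$ modulo $b^j$. Treat $T$ in the same way, backwards through final rounds $D_{j-1},\dots,D_0$. Each residue class modulo $b^j$ then contains equally many points from the two sides. We connect them as follows.

- If $j=k-1$, the residue classes are the switches of $D_{k-1}$. This single middle round suffices for every $s$.
- If $j<k-1$ and $s\le b^j$, each class contains at most one point from each side. Use $D_{k-1}$ to set its top digit to zero. Correct digits $j,\dots,k-2$ by $D_j,\dots,D_{k-2}$ restricted to $[0,b^{k-1})$, and set the top digit by another $D_{k-1}$. These rounds preserve residue classes, so no collision occurs.

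**Implementing the rounds.** The restricted rounds have only switches of size $b$ and cost one factor each.

Any round, in particular $D_{k-1}$, costs at most two factors. Merge its switches into groups until any two groups have total size greater than $b$. Fewer than $2r$ groups remain. Divide them into two families of at most $r$ groups, and complete each family to a partition into $r$ sets of size $b$.

For $j\le k-1$, the sequence $D_0,\dots,D_{j-1}$ costs at most $j+1$ factors. At time $i=0,\dots,j$, execute

- the switches of $D_i$ outside $[0,b^{i+1})$, if $i<j$;
- the switches of $D_{i-1}$ inside $[0,b^i)$, if $i>0$.

Line $x$ meets $D_i$ at time $i+\mathbf 1[x<b^{i+1}]$. This is strictly increasing in $i$, so the order of operations is preserved.

At time $i<j$, the only switches with fewer than $b$ lines belong to $D_i$ and lie in the last aligned interval of length $b^{i+1}$. There are at most $b^i$ of them. The $(b-1)b^i$ lines of $[b^i,b^{i+1})$ are idle and suffice to enlarge them all to size $b$. At time $j$ every switch already has size $b$. Hence each time step costs one factor. The reversed sequence has the same cost.

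For $j=k-1$ the total is $2k+2$. For $j<k-1$ it is
$$2(j+1)+4+(k-1-j)=k+j+5.$$
Taking $j=\min\{\lceil\log_bs\rceil,k-1\}$ and applying Theorem 5 completes the proof of Theorem 3. ∎

### C.3 Upper bound in Theorem 2

Let $t\ge1$ be the least integer with $b^t\ge C\varepsilon^{-2}\ln(1/\varepsilon)$. Then $t=O(1+\log_b(1/\varepsilon))$. If the second hypothesis of Proposition 1 holds, that proposition gives the bound. Otherwise $n<Cb^{t+1}\varepsilon^{-9}$, so $k=O(1+\log_b(1/\varepsilon))$, and $M_\varepsilon\le M(n)\le2k+2$ suffices. All implied constants are absolute. ∎

## Appendix D. Proof of Theorem 4

**(a)** Let $|S|=|T|=s\le n/2$ and $\lambda=b^m/n\ge4s^2$. By (2), at least $s^2(\lambda-1)$ paths lead from $S$ to $T$ in $\mathrm{Sh}(n,m)$.

For a vertex at level $i$, put $\alpha=b^i$ and $\beta=b^{m-i}$, so that $\alpha\beta=\lambda n$. The number of these paths through the vertex is at most
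$$\min\{\alpha,\ s(\alpha/n+1)\}\cdot\min\{\beta,\ s(\beta/n+1)\}.$$
If $\alpha\le4s$, this is at most $\alpha s(\beta/n+1)\le s(\lambda+4s)$. The case $\beta\le4s$ is symmetric. Otherwise $\alpha/n$ and $\beta/n$ are both less than $\lambda/(4s)$, and the number is at most
$$s^2\Big(\frac\lambda n+\frac{\lambda}{2s}+1\Big)\le s\lambda+s^2 .$$
Thus (1) gives
$$\kappa(S,T)\ge\frac{s(\lambda-1)}{\lambda+4s}>s-1,$$
where the last inequality is equivalent to $\lambda>4s^2-3s$. So $S$ and $T$ are linked. Smaller sets satisfy the same hypothesis on $\lambda$, which proves the first bound.

If $b^m\ge n^3$, the argument covers all sizes up to $n/2$. Larger sizes follow by taking complements in Theorem 5.

**(b)** If $\mathrm{Sh}(n,m)$ links all sets of a given size, so does $\mathrm{Sh}(n,m+1)$, because any input set can first be matched into level $1$. It therefore suffices to rule out $m=a+2j$. Suppose that this network links all sets of size $b^j$, and put $\rho=n/b^j$.

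For $0\le z<\rho$, let $S_z$ consist of the $b^j$ inputs congruent to $z$ modulo $\rho$. At level $j$ these reach exactly the interval
$$I_z=[b^jz,\ b^j(z+1)).$$
Let $T=[0,b^j)$. Its ancestors at level $m-j=j+a$ form the set $J$ of multiples of $\rho$. Since $|I_z|=|J|=b^j$, disjoint paths from $S_z$ to $T$ match all of $I_z$ to all of $J$.

Let $X\subseteq\mathbb Z_n$ be the set of multiples of $n/b^a$, and let $Y=[0,b^a)$. Since $b^a\mid n$, a path of length $a$ starts in $X$ if and only if it ends in $Y$. Consequently
$$|X\cap I_z|=|Y\cap J|\qquad\text{for every }z .$$
The intervals $I_z$ partition $\mathbb Z_n$, so summing over $z$ gives $b^a=\rho\,|Y\cap J|$. Hence $n\mid b^{a+j}$, contrary to the hypothesis. ∎
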